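# UNIQUENESS IMPLIES ANALYTICITY FOR A CLASS OF STOCHASTIC MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic mathematical programs with equilibrium constraints in which the upper level decision shifts $l$ Gaussian parameters of a variational inequality with locally Lipschitz data. The shift is polynomial and uniformly Lipschitz in the decision, and it may depend on the equilibrium. We assume that the equilibrium exists and is unique for decisions near the feasible set, also after a small constant perturbation. We prove that its probability law is then a real analytic function of the decision in total variation. The derivative bounds involve no monotonicity modulus, no nondegeneracy condition, and no Lipschitz constant in the lower level variables, nor the number of these variables. For affine shifts and $l\ge2$, the first order bound is sharp up to an absolute constant. For additive noise and a compact lower level set, we allow holomorphic shifts and need uniqueness only almost surely. As a consequence, for a bounded objective with a Lipschitz gradient in the decision, an approximate Karush–Kuhn–Tucker point of the original program can be found with polynomially many exact lower level solves, however ill conditioned the lower level is.

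**Key words.** stochastic mathematical programs with equilibrium constraints, implicit programming, normal map, analyticity, discretization, complexity

**AMS subject classifications.** 90C15, 90C31, 90C33, 90C60

## 1. Introduction.

In a mathematical program with equilibrium constraints, a leader chooses a vector $x$ and a lower level system responds with a solution $y$ of a variational inequality [14]. In market and design applications the leader often has to act before some of the data are observed [7, 16]. If the response is unique in every scenario, it can be eliminated, and the expected cost becomes a function $E(x)$ of the decision alone. This is the implicit programming approach.

Xu [21] developed this approach for complementarity constraints with continuously distributed data, and showed that averaging can remove the kinks that complementarity creates. Specifically, $E$ is differentiable if the lower level mapping is uniformly strongly monotone and the degenerate scenarios form a null set. Strong monotonicity is introduced there to secure uniqueness, but its modulus also governs the Lipschitz constants and the error bounds for discretization and smoothing.

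Later work on algorithms depends on conditioning in the same way. Cui, Shanbhag, and Yousefian [6] obtain complexity bounds under strong monotonicity, which in the nonconvex case concern a smoothed program. Fischer and Paccagnan [9] assume a Lipschitz response. Khanduri et al. [13] add a random linear term to a strongly convex, linearly constrained lower level problem, prove that the expectation is differentiable, and compute Goldstein stationary points. For deterministic problems without strong convexity, Chen, Xu, and Zhang [5] show that a broad class of algorithms can fail to find stationary points.

It is therefore natural to ask how regular $E$ is when we know only that it is well defined. We answer this question for the program

$$
\begin{array}{ll}
\min & E(x):=\mathbb E\,[f(x,y,\xi)]\\
\text{s.t.} & x\in\mathcal X,\\
& 0\in F\big(y,\ \xi+G(x,y)\big)+\mathcal N_K(y).
\end{array}\tag{1}
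$$

Here $\mathcal X\subset\mathbb R^m$ and $K\subset\mathbb R^n$ are nonempty, closed, and convex, $\mathcal N_K$ is the normal cone, and $\xi$ is a centered Gaussian vector in $\mathbb R^l$ with covariance $\sigma^2I$. The structural restriction in (1) is that the leader acts only through parameters that are also random. It always holds for *additive noise*, by which we mean $l=n$ and $F(y,s)=s$. With $K=\mathbb R^n_+$ the constraint then reads

$$0\le y\perp G(x,y)+\xi\ge0 .$$

If $G$ does not depend on $y$, the expectation is a Gaussian convolution and its smoothness is classical; see, e.g., [3]. If $G$ depends on $y$, the equilibrium feeds back into the shift. Differentiation then produces the inverse of the lower level Jacobian, for which uniqueness gives no bound.

We show that no such bound is needed. Let $\mu_x$ be the law of the pair $(y,\xi+G(x,y))$ at equilibrium. Suppose that the data are locally Lipschitz, and that $G$ is a polynomial of degree at most $d$ in $x$ which is $L$-Lipschitz within complex distance $2r$ of $\mathcal X$. Suppose also that the equilibrium exists and is unique for decisions within distance $2r$ of $\mathcal X$, and remains so under small constant perturbations. Then $\mu_x$ is real analytic in $x$ in total variation, and

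$$
\|\nabla^k\mu_x\|\le\Omega_k^{\,k}\quad(k\ge1),\qquad
\Omega_k:=33\left(\frac{D+k}{r}+\frac L\sigma\sqrt{D+k}\right),\tag{2}
$$

with $D=ld$ (Theorem 2.6). Neither $F$, $K$, nor $n$ appears in (2). For $d=k=1$ and $l\ge2$, both terms of $\Omega_1$ are necessary (Theorem 3.1).

The proof combines several known ideas. Robinson's normal map [20] expresses the law of the equilibrium through a Jacobian determinant, as is done for randomly perturbed convex programs in [4]. Uniqueness gives this determinant a constant sign, which is the coherency condition of econometrics [12]. The determinant is a polynomial in the parameter, as in Milnor's proof of the hairy ball theorem [15]. Finally, a probability that is a polynomial of low degree cannot vary quickly, a principle familiar from query complexity [2].

In our setting, the constant sign gives the density $L^1$ norm one for real decisions, while its $L^1$ norm for complex decisions is at most exponentially large. The two-constants theorem then bounds the derivatives in terms of the logarithm of the crude estimate. To our knowledge, derivative bounds that rest on uniqueness in place of monotonicity or convexity have not been obtained before.

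Our results restrict the way in which the noise enters, so they do not contain those of [6, 13, 21]. Some such restriction is unavoidable (Remark 2). Our complexity bound counts exact lower level solves and says nothing about the cost of one solve.

The paper is arranged as follows. In section 2, we prove (2) and extend it to other densities, holomorphic data, and problems with several equilibria. In section 3, we examine the sharpness of the bound and of the hypotheses. In section 4, we derive a discretization method and bound its complexity.

## 2. Reformulation and analyticity.

Throughout, $\|\cdot\|$ is the Euclidean or Hermitian norm, or the induced operator norm, and $\Pi$ is the projection onto $K$. We write $\mathcal X_r$ and $\mathcal X_r^{\mathbb C}$ for the sets of points of $\mathbb R^m$ and $\mathbb C^m$ at distance less than $r$ from $\mathcal X$.

A *test function* is a continuous function $\phi:K\times\mathbb R^l\to[-1,1]$. For a finite signed Borel measure $\nu$ we put $\langle\phi,\nu\rangle=\int\phi\,d\nu$. The total variation norm $\|\nu\|$ is the supremum of $\langle\phi,\nu\rangle$ over test functions.

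Dividing $\xi$ and $G$ by $\sigma$, we take $\sigma=1$ in all proofs. The density of $\xi$ is then $\rho(t)=(2\pi)^{-l/2}\exp(-t^Tt/2)$. This formula defines an entire function, and

$$|\rho(t)|=\exp(\|\operatorname{Im}t\|^2/2)\,\rho(\operatorname{Re}t),\qquad t\in\mathbb C^l.\tag{3}$$

### 2.1. Reformulation of the equilibrium constraint.

ASSUMPTION 2.1. *The mapping $F:K\times\mathbb R^l\to\mathbb R^n$ is locally Lipschitz. The mapping $G$ is a polynomial of degree at most $d$ in $x$, where $d\ge1$, and its coefficients are locally Lipschitz mappings from $K$ to $\mathbb R^l$. For some $L,r>0$,*

$$\|G(\zeta,y)-G(\zeta',y)\|\le L\|\zeta-\zeta'\|\qquad\forall\,\zeta,\zeta'\in\mathcal X^{\mathbb C}_{2r},\ y\in K.\tag{4}$$

For $d=1$, condition (4) says that $\|\nabla_xG\|\le L$.

ASSUMPTION 2.2. *There is $\delta_0>0$ such that, for all $x\in\mathcal X_{2r}$, $t\in\mathbb R^l$, and $\|q\|<\delta_0$, the inclusion*

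$$q\in F(y,t+G(x,y))+\mathcal N_K(y)\tag{5}$$

*has exactly one solution $y(x,t,q)$.*

The size of $\delta_0$ plays no role. The assumption holds if $y\mapsto F(y,t+G(x,y))$ is strongly monotone, or if it is a uniform P-function and $K$ is a box [8]. For additive noise, $q$ can be absorbed into $t$, and the assumption says only that the implicit program is well defined near $\mathcal X$.

We put $w(x,t,q)=(y,\,t+G(x,y))$ with $y=y(x,t,q)$, and $w(x,t)=w(x,t,0)$. Thus $\mu_x$ is the law of $w(x,\xi)$. For $(z,s)\in\mathbb R^n\times\mathbb R^l$ and $0<\delta\le\delta_0$, define

$$Q(z,s)=F(\Pi z,s)+z-\Pi z,\qquad T_x(z,s)=s-G(x,\Pi z),\qquad W_\delta=\{\|Q\|<\delta\}.$$

The open set $W_\delta$ does not depend on $x$.

PROPOSITION 2.3. *Under Assumptions 2.1 and 2.2, $w(x,t,q)$ is continuous in $(t,q)$. Moreover, there is a function $J_x(z,s)$ with the following properties.*

(i) *For almost every $(z,s)\in W_{\delta_0}$, it is a polynomial of degree at most $ld$ in $x$ and is nonnegative on $\mathcal X_{2r}$.*

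(ii) *For $x\in\mathcal X_{2r}$, every test function $\phi$, and every integrable Borel function $g$ on $\mathbb R^l$,*

$$\int_{W_\delta}\phi(\Pi z,s)\,g(T_x)\,J_x\,dz\,ds=\int_{\|q\|<\delta}\int_{\mathbb R^l}\phi(w(x,t,q))\,g(t)\,dt\,dq.\tag{6}$$

*Proof.* Let $\Phi_x=(Q,T_x)$. The equation $\Phi_x(z,s)=(q,t)$ holds if and only if

$$s=t+G(x,y),\qquad z=y+q-F(y,s)$$

for a solution $y$ of (5), and in that case $y=\Pi z$. Hence $\Phi_x$ is a continuous bijection from $W_{\delta_0}$ onto $\{\|q\|<\delta_0\}\times\mathbb R^l$. By invariance of domain it is a homeomorphism. This gives the continuity of $w$ and shows that $W_{\delta_0}$ is connected.

The local degree of a homeomorphism is $\pm1$. By homotopy invariance, the local degree of $\Phi_x$ at $(z,s)$ is locally constant in $(x,z,s)$. It therefore has a single value $\iota$ on the connected set $\mathcal X_{2r}\times W_{\delta_0}$. At a point of differentiability with nonsingular derivative, the local degree is the sign of the determinant; see [10] for these facts.

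By Rademacher's theorem, the finitely many coefficients of the polynomial $x\mapsto\Phi_x$ are all differentiable at almost every $(z,s)$. At such points put $J_x=\iota\det\nabla\Phi_x$. Then $J_x\ge0$ for every $x\in\mathcal X_{2r}$. Only the last $l$ rows of $\nabla\Phi_x$ depend on $x$, which proves (i). Part (ii) is the change of variables formula for the injective locally Lipschitz mapping $\Phi_x$. ∎

### 2.2. Two lemmas.

The first lemma is a form of the two-constants theorem [18].

LEMMA 2.4. *Let $u$ be continuous on the disc $|\tau|\le R$ and holomorphic inside it. Suppose that $|u|\le1$ on $[-R,R]$ and that $|u|\le e^A$ on the disc, where $A>0$. Then*

$$|u^{(k)}(0)|\le\big(e(k+2A)/R\big)^k,\qquad k\ge1.$$

*Proof.* On the upper half disc, the function $\omega(\tau)=\frac2\pi\arg\frac{R+\tau}{R-\tau}$ is bounded and harmonic. Its boundary values are $0$ on the diameter and $1$ on the semicircle. Since $\log|u|$ is subharmonic, $\log|u|\le A\omega$.

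For $|\tau|=\theta R$ with $\theta<1$, we have $\omega(\tau)\le\frac4\pi\arctan\theta\le2\theta$. The lower half disc is treated in the same way. Cauchy's inequality now gives $|u^{(k)}(0)|\le k!\,(\theta R)^{-k}e^{2A\theta}$. Take $\theta=k/(k+2A)$ and use $k!\le k^k$. ∎

LEMMA 2.5. *Let $\nu_x$, $x\in\mathcal X_r$, be finite signed measures, and let $C_1,C_2,\dots$ be constants. Suppose that, for every test function $\phi$, the function $x\mapsto\langle\phi,\nu_x\rangle$ is a pointwise limit of $C^\infty$ functions $u$ satisfying*

$$|\nabla^ku(x)[v,\dots,v]|\le C_k\qquad\forall\,x\in\mathcal X_r,\ \|v\|=1,\ k\ge1 .$$

*Then $x\mapsto\nu_x$ is $C^\infty$ in total variation and $\|\nabla^k\nu_x\|\le C_k$. If $C_k=C\,\Omega_k^k$ for some constant $C$, then it is real analytic.*

*Proof.* A symmetric multilinear form on a Euclidean space attains its norm on the diagonal [1], so $\|\nabla^ku\|\le C_k$. By the Arzelà–Ascoli theorem, $\langle\phi,\nu_x\rangle$ is $C^\infty$ and obeys the same bounds.

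The finite signed measures form a closed subspace of the bounded functions on the set of test functions. Taylor's formula, with remainders uniform in $\phi$, shows that the derivatives taken for each $\phi$ separately are derivatives in norm. Finally, $(D+k)^k\le e^{D+k}k!$, so $\Omega_k^k/k!$ grows at most geometrically. This gives analyticity. ∎

### 2.3. The law of the lower level equilibrium.

We can now prove the main result.

THEOREM 2.6. *Under Assumptions 2.1 and 2.2, the mapping $x\mapsto\mu_x$ is real analytic on $\mathcal X_r$ in total variation, and (2) holds there with $D=ld$.*

*Proof.* Fix a test function $\phi$ and $0<\delta\le\delta_0$. Let $V_\delta$ be the volume of the ball of radius $\delta$ in $\mathbb R^n$, and put

$$u(\zeta)=\frac1{V_\delta}\int_{W_\delta}\phi(\Pi z,s)\,\rho(T_\zeta)\,J_\zeta\,dz\,ds.\tag{7}$$

For real $x\in\mathcal X_{2r}$, formula (6) shows that $u(x)$ is the average of $\mathbb E\,\phi(w(x,\xi,q))$ over $\|q\|<\delta$. Hence

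$$|u(x)|\le1,\tag{8}$$

and $u(x)\to\langle\phi,\mu_x\rangle$ as $\delta\downarrow0$ by dominated convergence. By Lemma 2.5, it suffices to bound the derivatives of $u$ independently of $\phi$ and $\delta$.

Fix $x\in\mathcal X_r$ and $0<R\le r$. Let $\zeta\in\mathbb C^m$ and $x'\in\mathbb R^m$ lie within distance $R$ of $x$. By (4),

$$\|\operatorname{Im}T_\zeta\|\le LR,\qquad\|\operatorname{Re}T_\zeta-T_{x'}\|\le2LR.$$

Using (3) and the inequality $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$, we obtain

$$|\rho(T_\zeta)|\le e^{5L^2R^2/2}\,g(T_{x'}),\qquad g(t):=(2\pi)^{-l/2}e^{-\|t\|^2/4}.\tag{9}$$

Since $J_{x'}\ge0$, formula (6) gives

$$\frac1{V_\delta}\int_{W_\delta}g(T_{x'})\,|J_{x'}|\,dz\,ds=2^{l/2}.\tag{10}$$

The polynomial $J_\zeta$ is a linear combination of its values at finitely many fixed real points $x'$ of the ball, with coefficients that are bounded for $\|\zeta-x\|\le R$. By (9) and (10), the integrand in (7) has an integrable majorant independent of $\zeta$. Thus $u$ is continuous on this complex ball and holomorphic inside it.

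We next make this estimate quantitative along a line. Let $v$ be a real unit vector, and let

$$x_j=x+R(2j/D-1)v,\qquad j=0,\dots,D.$$

For complex $|\tau|\le R$, Lagrange interpolation gives

$$|J_{x+\tau v}|\le\sum_{j=0}^D\frac{D^D}{j!\,(D-j)!}\,J_{x_j}.$$

The coefficients sum to $(2D)^D/D!\le(2e)^D$. In the $j$th term we use (9) and (10) with $x'=x_j$. This yields

$$|u(x+\tau v)|\le(2e)^D\,2^{l/2}\,e^{5L^2R^2/2}\le e^{3(D+L^2R^2)}.\tag{11}$$

Choose $R=\min\{r,\sqrt{D+k}/L\}$, so that $L^2R^2\le D+k$. By (8), (11), and Lemma 2.4,

$$|\nabla^ku(x)[v,\dots,v]|\le\left(\frac{e\,(k+6D+6L^2R^2)}R\right)^k\le\left(\frac{12e\,(D+k)}R\right)^k\le\Omega_k^k .$$

Lemma 2.5 completes the proof. ∎

Because the bound does not involve $F$, it passes to degenerate limits.

COROLLARY 2.7. *Let Assumption 2.1 hold. Suppose that, for all $x\in\mathcal X_{2r}$ and $t\in\mathbb R^l$, the mapping $y\mapsto F(y,t+G(x,y))$ is monotone on $K$ and (5) is solvable for $q=0$. Then the conclusion of Theorem 2.6 holds for the equilibrium of least norm.*

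*Proof.* For $\eta>0$, the mapping $F(y,s)+\eta y$ satisfies Assumptions 2.1 and 2.2. As $\eta\downarrow0$, its equilibrium converges in every scenario to the equilibrium of least norm [8, section 12.2]. Apply Theorem 2.6, dominated convergence, and Lemma 2.5. ∎

*Remark 1.* The proof of Theorem 2.6 uses (4) only where $\phi\ne0$. If (4) holds only for $y$ in a relatively open set $K'\subset K$, the theorem therefore holds for the restriction of $\mu_x$ to $K'\times\mathbb R^l$. This applies, for instance, to linear complementarity constraints with a P-matrix that is affine in $x$ and to any bounded $K'$.

Densities with bounded support can also be treated.

PROPOSITION 2.8. *Let Assumptions 2.1 and 2.2 hold with $d=1$, and let $\xi$ instead have a compactly supported $C^\infty$ density $\rho$. For $0<R\le r$, put*

$$I_j=\int\sup_{\|b\|\le LR}\|\nabla^j\rho(t+b)\|\,dt .$$

*Then $\mu_x$ is $C^\infty$ on $\mathcal X_r$ in total variation, and*

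$$\|\nabla^k\mu_x\|\le\sum_{j=0}^k\binom kj\Big(\frac lR\Big)^{k-j}L^jI_j .$$

*Proof.* Define $u$ by (7) for real arguments. The interpolation argument above, with a bounded compactly supported $g$, justifies differentiation under the integral. Along a line we have $T_{x+\tau v}=T_x+\tau b$, where $b=b(z)$ and $\|b\|\le L$. The $k$th derivative of $u(x+\tau v)$ at $\tau=0$ is thus $\sum_j\binom kj\pi_j^{(k-j)}(0)$, where

$$\pi_j(\tau)=\frac1{V_\delta}\int_{W_\delta}\phi(\Pi z,s)\,\nabla^j\rho(T_x)[b,\dots,b]\,J_{x+\tau v}\,dz\,ds .$$

This is a polynomial of degree at most $l$. By (6) at the point $x+\tau v$, it is bounded by $L^jI_j$ on $[-R,R]$.

V. A. Markov's coefficient inequality [19] implies that a polynomial of degree at most $l$ which is bounded by $1$ on $[-1,1]$ has $i$th derivative at most $l^i$ in modulus at the origin. Rescale and apply Lemma 2.5. ∎

### 2.4. Additive noise and multiple equilibria.

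We return to Gaussian noise. When it is additive, $G$ need not be a polynomial, and we can measure the effect of a failure of uniqueness.

ASSUMPTION 2.9. *The noise is additive, and $K$ is compact with diameter $\Delta$. For $y$ in a neighborhood of $K$, the mappings $G$ and $\nabla_yG$ extend to jointly continuous mappings that are holomorphic in $x\in\mathcal X_{2r}^{\mathbb C}$. Condition (4) holds, and $\|\nabla_yG\|\le\Lambda$ on $\mathcal X_{2r}^{\mathbb C}\times K$ for some $\Lambda>0$.*

Let $\Theta$ be the supremum over $x\in\mathcal X_{2r}$ of the expected number of equilibria.

THEOREM 2.10. *Let Assumption 2.9 hold, and define $\Omega_k$ by (2) with*

$$D=n\log(2+4\Lambda\Delta/\sigma).$$

*Then $1\le\Theta<\infty$, and there is a real analytic family of signed measures $\nu_x$, $x\in\mathcal X_r$, such that*

(i) *$\|\nabla^k\nu_x\|\le\Theta\,\Omega_k^k$ for all $k\ge1$;*

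(ii) *the law $\mu_x$ of any measurable selection of equilibria satisfies $\|\mu_x-\nu_x\|\le2(\Theta-1)$.*

*In particular, if the equilibrium is almost surely unique for each $x\in\mathcal X_{2r}$, then $\mu_x$ is real analytic and satisfies (2).*

*Proof.* Put

$$M_x(z)=G(x,\Pi z)+\Lambda(z-\Pi z),\qquad J_x=\det\nabla M_x,\qquad\bar w(z)=\big(\Pi z,\,-\Lambda(z-\Pi z)\big).$$

The mapping $\bar w$ takes the solutions of $M_x(z)=-t$ bijectively onto the equilibrium pairs $(y,t+G(x,y))$.

The mapping $M_x$ is Lipschitz and differs from $\Lambda z$ by a bounded term, so it is proper and has degree one. By the area and degree formulas [10], for almost every $t$ the solutions are finite in number, $J_x$ exists and is nonzero at each of them, and the signs of $J_x$ sum to one. Define $\nu_x$ by

$$\langle\phi,\nu_x\rangle=\int_{\mathbb R^n}\phi(\bar w)\,\rho(M_x)\,J_x\,dz=\mathbb E\sum_{M_x(z)=-\xi}\phi(\bar w(z))\operatorname{sign}J_x(z).\tag{12}$$

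The second equality is the area formula. The absolute convergence that it requires is established next.

Let $x$ be real, $\zeta\in\mathcal X^{\mathbb C}_{2r}$, and $\|\zeta-x\|\le R$. Both $\Pi$ and $I-\Pi$ are nonexpansive, so $|J_\zeta|\le(2\Lambda)^n$. Also $\|\operatorname{Im}M_\zeta\|\le LR$. Fix $y_0\in K$ and put $c_\zeta=\operatorname{Re}G(\zeta,y_0)-\Lambda y_0$. Then

$$\|\operatorname{Re}M_\zeta(z)-\Lambda z-c_\zeta\|\le2\Lambda\Delta.$$

Integrating one coordinate at a time gives

$$\int\sup_{\|b\|_\infty\le2\Lambda\Delta}\rho(\Lambda z+c_\zeta+b)\,dz=\Lambda^{-n}\Big(1+\frac{4\Lambda\Delta}{\sqrt{2\pi}}\Big)^n .$$

Together with (3), this shows that

$$\int|\rho(M_\zeta)J_\zeta|\,dz\le\exp(D+L^2R^2/2).\tag{13}$$

Taking $\zeta=x$ and $R=0$ gives $\Theta\le e^D$. Since $c_\zeta$ is locally bounded, the integral in (12) converges locally uniformly and is holomorphic on $\mathcal X_{2r}^{\mathbb C}$.

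For real decisions, (12) is at most $\Theta$ in modulus. Divide it by $\Theta$, and apply Lemma 2.4 along real directions, using (13) and $R=\min\{r,\sqrt{D+k}/L\}$. As in Theorem 2.6, Lemma 2.5 gives analyticity and (i).

For (ii), consider a scenario with $j$ equilibria. Almost surely $j$ is odd. If $j=1$, the sum in (12) equals the value of $\phi$ at the selected pair. If $j\ge3$, the two differ by at most $j+1\le2(j-1)$. Taking expectations proves (ii). ∎

The constant $\Lambda$ enters only through its logarithm, so it may be exponentially large in $n$ without spoiling the polynomial bound.

### 2.5. The objective function.

Let $f$ be a Borel function and put $f_x(y,s)=f(x,y,s-G(x,y))$. Then $E(x)=\langle f_x,\mu_x\rangle$. If $f$ does not depend directly on $\xi$, then $f_x$ is simply $f(x,\cdot)$.

COROLLARY 2.11. *Suppose that the hypotheses of Theorem 2.6 or Corollary 2.7 hold, or those of Theorem 2.10 with $\Theta=1$. If $x\mapsto f_x$ is $C^k$ or real analytic on $\mathcal X_r$, as a mapping into the bounded Borel functions with the supremum norm, then so is $E$. Moreover,*

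$$\|\nabla^kE(x)\|\le\sum_{j=0}^k\binom kj\,\|\nabla_x^{k-j}f_x\|_\infty\,\Omega_j^{\,j}.$$

*Proof.* The pairing between bounded functions and measures is bilinear and has norm one. Apply Leibniz's rule and (2). ∎

No continuity of $f$ in $y$ is required. For example, the probability that a given set of constraints is active is an analytic function of $x$.

### 2.6. An example.

Consider the Stackelberg–Nash–Cournot market of [7, 21] with a compact interval $\mathcal X$. Let the followers have capacities $K=\prod_i[0,b_i]$ and convex $C^2$ costs $c_i$, and let their marginal costs be subject to independent Gaussian shocks. With inverse demand $p$ and total supply $X=x+\sum_jy_j$, the noise is additive and

$$G_i(x,y)=c_i'(y_i)-p(X)-y_i\,p'(X).$$

Suppose that $p$ is analytic, $p'<0$, and $p'+y_ip''\le0$ on a neighborhood of the relevant range. Then $\nabla_yG=\operatorname{diag}(a)+u\mathbf 1^T$, with $a_i=c_i''-p'>0$ and $u_i=-p'-y_ip''\ge0$. Its principal minors are

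$$\Big(1+\sum_{i\in\mathcal I}\frac{u_i}{a_i}\Big)\prod_{i\in\mathcal I}a_i>0 .$$

The equilibrium is therefore unique [8, section 3.5], although $G$ need not be monotone. By Corollary 2.11, the leader's expected revenue is real analytic, even though followers leave the market and reach capacity.

A single random variable can also suffice. Suppose that the followers are price takers with strictly convex $C^2$ costs, and that the price is $p(X)+\xi$, where $p$ is a polynomial of degree $d$ that is decreasing near the relevant range. Then $F_i(y,s)=c_i'(y_i)-s$ and $G=p(X)$. Theorem 2.6 applies with $l=1$ and $D=d$, for any number of followers.

## 3. Sharpness.

For $d=1$, the bound $\Omega_1$ has order $l/r+L\sqrt l/\sigma$. A shift that does not depend on $y$ would give only $L/\sigma$. The next theorem shows that feedback can produce the whole of the difference.

THEOREM 3.1. *Let $l\ge2$ and $L,r,\sigma>0$. There is a lower level problem with smooth data that satisfies Assumptions 2.1 and 2.2 with $m=d=1$, $\mathcal X=\{0\}$, and $K=\mathbb R^l$, and for which*

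$$\|\nabla\mu_0\|\ge\frac1{168}\Big(\frac lr+\frac{L\sqrt l}\sigma\Big).$$

The proof is given in the appendix.

Next we show that the bounds on a complex neighborhood in Theorem 2.10 cannot be replaced by bounds on finitely many derivatives.

PROPOSITION 3.2. *Let $k\ge1$, $n\ge3$, $\sigma=1$, and $K=[-2^{n+1},2^{n+1}]^n$. There is a problem with additive noise and $x\in\mathbb R$ with the following properties.*

(i) *The equilibrium is unique for every decision and every scenario.*

(ii) *We have $\|\nabla_yG\|\le4$, and the derivatives of $G$ and $\nabla_yG$ in $x$ of orders $1,\dots,k$ have norm at most $1$.*

(iii) *For some Borel function $f(y)$ with $|f|\le1$, we have $E'(0)\ge2^{n/k}/8$.*

For these data the quantity $D$ of Theorem 2.10 is $O(n^2)$.

*Proof.* Put $\eta(x)=2^{-n}\sin(2^{n/k}x)$ and

$$G_1=y_1+\eta(x)\sin y_n,\qquad G_j=y_j-2y_{j-1}\quad(j\ge2).$$

Part (ii) is immediate. Every proper principal minor of $\nabla_yG$ equals $1$, and its determinant is $1+2^{n-1}\eta(x)\cos y_n\ge1/2$. This gives (i) by [8, section 3.5].

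In the interior of $K$, the equilibrium has density $\rho(G)\det\nabla_yG$. Let $f=\cos y_n$ there and $f=0$ on the boundary. Let $Y$ be the centered Gaussian vector with density $\rho(G(0,\cdot))$. Differentiating the density gives

$$E'(0)=2^{n/k-n}\,\mathbb E\big[\mathbf 1_{\{Y\in\operatorname{int}K\}}\big(2^{n-1}\cos^2Y_n-Y_1\sin Y_n\cos Y_n\big)\big].$$

Here $\mathbb E\cos^2Y_n\ge1/2$ and $\mathbb E|Y_1\sin Y_n\cos Y_n|\le1/2$. Since $\sum_j\operatorname{Var}Y_j\le4^{n+1}/9$, we also have $\mathbb P(Y\notin\operatorname{int}K)\le1/9$. Hence

$$E'(0)\ge2^{n/k}\big(7/36-2^{-n-1}\big)\ge2^{n/k}/8.\qquad∎$$

*Remark 2.* The other two structural hypotheses cannot simply be omitted either.

First, in the strongly monotone problem $0\le y\perp y-x+\xi^2\ge0$, the leader does not act through the random parameter. Near zero, $\mathbb Ey$ behaves like a positive multiple of $\max(x,0)^{3/2}$, so it is not twice differentiable.

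Second, the system $y_1^3-3y_1=\xi_1$, $y_2=\xi_2+x\tanh y_1$ satisfies Assumption 2.1 but has three solutions when $|\xi_1|<2$. The optimistic objective, which is the expected minimum of $\tanh y_2$ over the solutions, has different one-sided derivatives at $x=0$.

## 4. A discretization method.

Replacing the expectation in (1) by a finite average destroys the regularity just proved, since a single scenario may depend very steeply, or even discontinuously, on $x$. We therefore do not differentiate individual scenarios. Instead we discretize the derivative of $\mu_x$, using a difference formula of high order with a step dictated by (2). The use of higher smoothness to reduce the bias of gradient estimates is classical; see [17].

ASSUMPTION 4.1. *The bound (2) holds on $\mathcal X_r$. For every $w$, the function $x\mapsto f_x(w)$ is differentiable on $\mathcal X_r$ and takes values in $[-1,1]$. Its gradient has norm at most $\Gamma$ and Lipschitz constant at most $\Gamma^2$.*

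Put $\bar\Omega=\Gamma+\Omega_1$, and let $0<\epsilon\le\bar\Omega$. Let $k$ be the least positive integer such that

$$4^{-k}(2k+1)\,\bar\Omega\sqrt m\le\epsilon/16,$$

and put $\Omega=(2k+1)\bar\Omega$. Then $k=O(\log(2m\bar\Omega/\epsilon))$. Since $\Omega_j\le j\Omega_1$, we have $\Omega_{2k+1}\le\Omega$, and in particular $k/\Omega<r$.

Let $e_1,\dots,e_m$ be the coordinate vectors. For $x\in\mathcal X$ and a scenario $t$, define

$$g_i(x,t)=(\partial_{x_i}f_x)(w(x,t))+\Omega\sum_{j=1}^k\gamma_j\Big[f_x\big(w(x+je_i/\Omega,t)\big)-f_x\big(w(x-je_i/\Omega,t)\big)\Big],\tag{14}$$

where

$$\gamma_j=\frac{(-1)^{j+1}(k!)^2}{j\,(k-j)!\,(k+j)!}.$$

The function $f_x$ is held fixed in the sum, so no higher derivatives of the objective are needed. One evaluation of the vector $g(x,t)$ uses $2km+1$ lower level solves.

PROPOSITION 4.2. *Under Assumption 4.1, $\nabla E$ is Lipschitz on $\mathcal X$ with constant $\beta=4\Omega^2$. For every $x\in\mathcal X$,*

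$$\|\mathbb E\,g(x,\xi)-\nabla E(x)\|\le\epsilon/16,\qquad|g_i(x,\xi)|\le\Omega(3+2\log k).$$

*Proof.* We have $\nabla E(x)=\langle\nabla_xf_x,\mu_x\rangle+\langle f_x,\nabla\mu_x\rangle$. Its Lipschitz constant is at most $\Gamma^2+2\Gamma\Omega_1+\Omega_2^2\le\beta$.

Put $u(\tau)=\langle f_x,\mu_{x+\tau e_i}\rangle$. The expectation of the second term of (14) is the derivative at zero of the polynomial that interpolates $u$ at the points $j/\Omega$, $|j|\le k$. By the interpolation error formula and (2), it differs from $u'(0)$ by at most

$$\frac{(k!)^2}{(2k+1)!}\,\Omega^{-2k}\,\Omega_{2k+1}^{2k+1}\le4^{-k}\Omega\le\frac\epsilon{16\sqrt m}.$$

The last assertion follows from $|\gamma_j|\le1/j$. ∎

We use this estimate in a projected gradient method with sample averages, as in [11]. Fix a failure probability $\alpha\in(0,1)$ and set

$$H=\lceil576\,\Omega^2/\epsilon^2\rceil+1,\qquad N=\big\lceil512\,m\,\Omega^2(3+2\log k)^2\,\epsilon^{-2}\log(2mH/\alpha)\big\rceil .$$

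Start from any $x^1\in\mathcal X$, and perform the following steps for $j=1,\dots,H$.

1. Let $\hat g^j$ be the average of $g(x^j,\cdot)$ over $N$ new independent scenarios.
2. Let $x^{j+1}$ be the projection of $x^j-\hat g^j/\beta$ onto $\mathcal X$.
3. If $\beta\|x^{j+1}-x^j\|\le\epsilon/3$, stop and return $\hat x=x^{j+1}$.

THEOREM 4.3. *Under Assumption 4.1, with probability at least $1-\alpha$ the method returns a point $\hat x\in\mathcal X$ such that*

$$\operatorname{dist}\big(0,\ \nabla E(\hat x)+\mathcal N_{\mathcal X}(\hat x)\big)\le\epsilon.\tag{15}$$

*It uses at most $(2km+1)HN$ exact lower level solves. Up to a factor polynomial in $\log(2m\bar\Omega/(\alpha\epsilon))$, this number is*

$$O\left(\frac{m^2}{\epsilon^4}\Big(\Gamma+\frac{D+1}r+\frac L\sigma\sqrt{D+1}\Big)^4\right).$$

*Proof.* Apply Hoeffding's inequality to each coordinate in each iteration, conditionally on the past. By a union bound and Proposition 4.2, with probability at least $1-\alpha$ we have $\|\hat g^j-\nabla E(x^j)\|\le\epsilon/8$ in all iterations. Assume that this event occurs, and put $p^j=x^{j+1}-x^j$.

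The projection satisfies

$$-\hat g^j-\beta p^j\in\mathcal N_{\mathcal X}(x^{j+1}).$$

The distance in (15), evaluated at $x^{j+1}$, is therefore at most $2\beta\|p^j\|+\epsilon/8$. This is less than $\epsilon$ when the method stops.

The same inclusion gives $(\hat g^j)^Tp^j\le-\beta\|p^j\|^2$. If the method does not stop in iteration $j$, then

$$E(x^{j+1})-E(x^j)\le-\frac\beta2\|p^j\|^2+\frac\epsilon8\|p^j\|\le-\frac\beta8\|p^j\|^2\le-\frac{\epsilon^2}{72\beta}.$$

Since $|E|\le1$, this happens at most $144\beta/\epsilon^2<H$ times. ∎

Condition (15) is the approximate Karush–Kuhn–Tucker condition of the original implicit program, stated with its ordinary gradient. It involves neither a smoothed objective nor an enlarged subdifferential.

*Remark 3.* Under Assumption 4.1, $E$ is $\bar\Omega$-Lipschitz. If $\mathcal X$ is bounded, we may estimate $E$ to accuracy $\epsilon/4$ on an $\epsilon/(2\bar\Omega)$-net and keep the best point. For fixed $m$, this gives an $\epsilon$-global minimizer with probability at least $1-\alpha$. The number of exact solves is polynomial in $\bar\Omega\operatorname{diam}\mathcal X$, $1/\epsilon$, and $\log(1/\alpha)$.

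## Appendix.

*Proof of Theorem 3.1.* Take $\sigma=1$. We construct smooth diffeomorphisms $\Psi_x$ of $\mathbb R^l$, for $|x|\le2r$, that are affine in $x$ and satisfy $\|\partial_x\Psi_x\|\le L$. Then

$$F(y,s)=\Psi_0(y)-s,\qquad G(x,y)=\Psi_0(y)-\Psi_x(y)$$

satisfy Assumptions 2.1 and 2.2, and the equilibrium is $\Psi_x^{-1}(\xi)$. We use Hadamard's theorem that a proper local diffeomorphism of $\mathbb R^l$ is a diffeomorphism.

*Step 1: two linear chains.* We give two choices of the following objects, all of which are affine in $x$.

- Diffeomorphisms $U_x$ with $U_0$ the identity, such that $U_x(y)=A(x)y$ for $\|y\|\le3\sqrt l$. The matrix $A(x)$ is block diagonal and $\det A(x)\ge1$.
- A strictly block lower triangular matrix $S(x)$.

In each case we also give fixed vectors $u,v$ such that $h(x)=v^T(A(x)+S(x))^{-1}u$ satisfies $h(0)=0$ and $|h|\le1/2$ on $[-2r,2r]$.

(a) Let $U_x$ be the identity, and put

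$$(Sy)_1=0,\qquad(Sy)_2=-\frac x{2r}\,y_1,\qquad(Sy)_j=-\frac xr\,y_{j-1}+y_{j-2}\quad(j\ge3).$$

The $j$th entry of $(I+S)^{-1}e_1$ is the Chebyshev polynomial of degree $j-1$, evaluated at $x/(2r)$. Take $u=e_1/2$ and $v=e_{2b}$, where $b=\lfloor l/2\rfloor$. Then

$$|h'(0)|=\frac{2b-1}{4r}\ge\frac l{12r}.$$

(b) Identify the first $2b$ coordinates with a vector $\tilde y\in\mathbb C^b$. If $l$ is odd, let $U_x$ fix the last coordinate and let $S$ vanish on it. Put $\lambda=L/(5\sqrt l)$. Choose a smooth function $\vartheta$ that equals $1$ on $[0,3\sqrt l]$ and for which $\tau\vartheta(\tau)$ is nondecreasing and at most $4\sqrt l$. Define

$$U_x(\tilde y)=\big(1+\mathrm i\lambda x\,\vartheta(\|\tilde y\|)\big)\tilde y,\qquad(S\tilde y)_1=0,\qquad(S\tilde y)_j=-(1-\mathrm i\lambda x)\,\tilde y_{j-1}\quad(j\ge2).$$

The mapping $U_x$ takes the sphere of radius $\tau$ by a similarity onto the sphere of radius $(\tau^2+\lambda^2x^2\tau^2\vartheta(\tau)^2)^{1/2}$. This radius is unbounded and has positive derivative in $\tau$, so $U_x$ is a diffeomorphism. Take $u=e_1/2$ and $v^Ty=\operatorname{Im}\tilde y_b$. Then

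$$h(x)=\frac12\operatorname{Im}\frac{(1-\mathrm i\lambda x)^{b-1}}{(1+\mathrm i\lambda x)^b},\qquad|h'(0)|=\frac{(2b-1)\lambda}2\ge\frac{L\sqrt l}{30}.$$

In both cases $\|\partial_xU_x\|\le4L/5$.

*Step 2: inserting the chain at small amplitude.* Let $\psi$ be a smooth $1$-periodic function with $\psi'=1$ on a periodic open set $O$ of density $1-1/(4l)$. We apply $\psi$ to vectors coordinatewise. Let $\kappa$ be a smooth cutoff function that equals $1$ for $\|y\|\le2\sqrt l$ and has support in $\|y\|<3\sqrt l$. For $a>0$, put

$$P_x(y)=U_x(y)+a\,\kappa(y)\,S(x)\,\psi(y/a).$$

For $\|y\|<3\sqrt l$, uniformly in $|x|\le2r$,

$$\nabla P_x=A(x)+\kappa\,S(x)\operatorname{diag}\psi'(y/a)+O(a).$$

By triangularity, $\det\nabla P_x=\det A(x)+O(a)$ there. Outside the support of $\kappa$ we have $P_x=U_x$. For small $a$, therefore, $P_x$ is a diffeomorphism and $\|\partial_xP_x\|\le L$.

Consider the open set

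$$O_a=\{y:\ \|y\|<2\sqrt l,\ \ y_j/a\in O\text{ for all }j\}.$$

On this set $\nabla P_x=A(x)+S(x)$. Let $p_x=\rho(P_x)\det\nabla P_x$. As $a\downarrow0$, $p_0$ converges uniformly to $\rho$, and periodic averaging gives

$$\int_{O_a}p_0\,dy\ \longrightarrow\ \Big(1-\frac1{4l}\Big)^l\,\mathbb P\big(\|\xi\|<2\sqrt l\big)\ge\frac9{16}.$$

Fix a small $a$ and a smooth function $\chi$ with compact support in $O_a$ such that $0\le\chi\le1$ and $\int\chi^2p_0\,dy>1/2$.

*Step 3: closing the loop.* For $\eta>0$, put

$$\Psi_x(y)=P_x(y)+\eta\,\chi(y)\sin(v^Ty/\eta)\,u .$$

The added term does not depend on $x$, and its derivative has rank at most one. Hence

$$\det\nabla\Psi_x=\det\nabla P_x\,\Big[1+\chi\,h(x)\cos(v^Ty/\eta)+\eta\sin(v^Ty/\eta)\,\nabla\chi^T(\nabla P_x)^{-1}u\Big].$$

Since $|h|\le1/2$, the bracket is positive for small $\eta$, and $\Psi_x$ is then a diffeomorphism for all $|x|\le2r$.

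Take the test function $\phi(y,s)=\chi(y)\cos(v^Ty/\eta)$. The equilibrium has density $\rho(\Psi_x)\det\nabla\Psi_x$. Using $h(0)=0$, we find

$$\frac d{dx}\langle\phi,\mu_x\rangle\Big|_{x=0}=\int\chi\cos(v^Ty/\eta)\,\partial_xp_x\big|_{x=0}\,dy+h'(0)\int\chi^2\cos^2(v^Ty/\eta)\,p_0\,dy+O(\eta).$$

By the Riemann–Lebesgue lemma, the right-hand side tends to $\frac12h'(0)\int\chi^2p_0\,dy$ as $\eta\downarrow0$. Thus $\|\nabla\mu_0\|\ge|h'(0)|/4$ for small $\eta$.

Choice (a) gives the lower bound $l/(48r)$, and choice (b) gives $L\sqrt l/120$. The larger of the two is at least $(l/r+L\sqrt l)/168$. ∎
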